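# Hidden Markov models for the isolation counts of a linear birth and death process with immigration: identified set and number of hidden states

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the limits of hidden Markov modeling for a stationary linear birth and death process with immigration, observed through its periodic death counts. The birth, death and immigration rates satisfy $0<\lambda<\mu$ and $\nu>0$. Bouzalmat, de Saporta and Manou-Abi estimate them with a Baum–Welch algorithm that leaves the emission probabilities free and truncates the state space. We first find all positive recurrent processes of the same family that reproduce the law of the counts when emissions are free. They form a half-line: $\mu-\lambda$ and $\nu/\lambda$ are determined, but the reproduction number $R=\lambda/\mu$ can be replaced by any number in $[R^2,1)$. Second, we prove that approximating $n$ counts in total variation requires at least $(1-o(1))\log n/\log(1/q)$ hidden states, where $q$ is the elliptic nome of modulus $R$. The logarithmic order is attained for every reporting period. The constant is attained in the limit of long periods, taken after $n\to\infty$.

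## 1 Introduction

Surveillance of a notifiable disease usually records how many patients are isolated each day or week, and nothing about those still at large. In [1], the authors model the infected population by a linear birth and death process with immigration (LBDI), and treat the isolation counts as the output of a hidden Markov model (HMM). They fit its transition and emission probabilities by the Baum–Welch algorithm, then convert three transition probabilities into the three rates. In [2], they extend the method to a model with incubation. Two features of this approach raise the question of how well it can perform.

First, the link between deaths and observations is used only at initialization. Afterwards the emission probabilities are free, so any HMM with the same output law fits equally well. Equivalence of finite HMMs is described by linear algebra [3], but in infinite dimension one must still decide which changes of basis preserve positivity. Some equivalences are known here. In [4], the authors show that the deaths form a Cox process driven by a squared radial Ornstein–Uhlenbeck process. It is also known, in related models, that an unknown reporting probability is confounded with the rates [5, 6]. We know of no description of the whole identified set.

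Second, the state space must be made finite, and [1, 2] assess truncation by simulation. Approximation by finite HMMs is studied algorithmically in [7], and the size of predictive models in [8]. The closest work to ours is [9], where the authors determine, up to constant factors, how many components are needed to approximate a Gaussian mixture. They use low-rank matrices for the lower bound and quadrature for the upper bound. We follow this plan for a dependent sequence and keep track of the constant.

We address both questions for a stationary process with reproduction number $R<1$. We determine exactly which positive recurrent LBDI chains can carry the counts. Among them is a chain with reproduction number $R^2$. We then prove a logarithmic lower bound on the size of any approximating HMM, with the best constant that is valid for all reporting periods.

Section 2 sets up the model and Section 3 states the main results. Proofs are in Section 4. Section 5 evaluates the results at the typhoid parameters of [1], and Section 6 lists what remains open.

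## 2 Model and observation framework

We recall the process, construct other representations of its counts, and compute the generating function on which the proofs rest.

### 2.1 Linear birth and death process with immigration

Let $\theta=(\lambda,\mu,\nu)$ belong to $\Theta=\{0<\lambda<\mu,\ \nu>0\}$. The process $X$ jumps from $x$ to $x+1$ at rate $\lambda x+\nu$, and to $x-1$ at rate $\mu x$. Set
$$R=\frac\lambda\mu,\qquad \gamma=\mu-\lambda,\qquad r=\frac\nu\lambda,\qquad \beta=\frac{\gamma R}{(1-R)^2}.$$
The triple $(R,\gamma,r)$ determines $\theta$. Primed symbols refer to a second parameter $\theta'\in\Theta$.

We take $X$ stationary. It is reversible, with invariant law $\pi_x=\frac{(r)_x}{x!}R^x(1-R)^r$, where $(r)_x$ is the rising factorial. Write $P(\tau)$ for its semigroup. With $h=\sqrt R$, define the Meixner polynomials $\varphi_j$ by
$$(1+v/h)^x(1+hv)^{-x-r}=\sum_{j\ge0}\varphi_j(x)v^j. \tag{1}$$
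They form an orthogonal basis of $\ell^2(\pi)$, with $\|\varphi_j\|^2=(r)_j/j!$ and $P(\tau)\varphi_j=e^{-j\gamma\tau}\varphi_j$, see [10]. In particular, functionals of $X$ separated by a time gap $\tau$ have correlation at most $e^{-\gamma\tau}$. The leading coefficient of $\varphi_j$ is $(h^{-1}-h)^j/j!$, and $\varphi_1\ge-hr$ on $\mathbb N$.

### 2.2 Hidden Markov representations of the counts

Let $Y_{(a,b]}$ be the number of downward jumps of $X$ in $(a,b]$. Fix a period $\Delta>0$. The observations are $Y_k=Y_{((k-1)\Delta,k\Delta]}$.

As in [1], an HMM consists of a homogeneous Markov chain $(S_k)$ with transition matrix $(p_{i,j})$ and any initial law, together with emission laws $\psi_{i,j}$ on $\mathbb N$. Given the chain, the outputs are independent and the $k$-th has law $\psi_{S_{k-1},S_k}$. We call the HMM a *representation* if its output has the law of $(Y_k)_{k\ge1}$.

**Lemma 1.** *Let $s,t\in[R,1]$ with $st<1$. Let $X'$ be the stationary LBDI process with $(R',\gamma',r')=(st,\gamma,r)$. Independently given $X'$,*

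- *record each downward jump with probability $\beta(1-s)^2/(\gamma s)$;*
- *record each upward jump with probability $\beta(1-t)^2/(\gamma t)$;*
- *add further records at Poisson rate $\beta(1-s)(1-t)(2X'+r)/(1-st)$.*

*The numbers of records in disjoint intervals have the same joint law as the numbers of downward jumps of $X$.*

Both probabilities lie in $[0,1]$ because $s,t\ge R$. The corner $(s,t)=(R,1)$ is the original model, and $(1,R)$ is its time reversal. The edge $t=1$ is under-reporting, and the excluded corner $(1,1)$ corresponds to the Cox process of [4].

At the corner $(R,R)$, every jump is recorded and the reproduction number is $R^2$. This corner was suggested by the permanental densities of [11] and the encoding of permutations by lattice paths in [12].

### 2.3 Generating function of two blocks

Let $F_T$ be the generating function of the number of deaths in $(0,T]$ among one individual present at time $0$ and its descendants. Set
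$$A_T(z)=\mathbb E\,z^{Y_{(0,T]}},\qquad w_T=\frac{R(F_T-1)}{1-RF_T},\qquad z_c=\frac{(1+R)^2}{4R},\qquad Z(w)=1+\frac\gamma\beta\,\frac{w}{(1+w)^2}.$$
The Koebe function $Z$ maps the unit disc $\mathbb D$ conformally onto $\mathbb C\setminus[z_c,\infty)$.

**Lemma 2.** *Let $T>0$.*

*(i) One has $A_T(z_c)<\infty$. On $\{|z|<z_c\}$, the function $A_T$ has no zero and $w_T$ is holomorphic with $|w_T|<1$. As $T\to\infty$, $w_T\to Z^{-1}$ locally uniformly there. In particular $w_T(0)\to-R$.*

*(ii) For $\tau\ge0$ and $|z|,|z'|<z_c$,*
$$\mathbb E\big[z^{Y_{(-T,0]}}\,z'^{\,Y_{(\tau,\tau+T]}}\big]=A_T(z)A_T(z')\big(1-e^{-\gamma\tau}w_T(z)w_T(z')\big)^{-r}. \tag{2}$$

*(iii) There is a finite $z_*>1$, depending on $T$, such that $A_T$ and $w_T$ are finite and analytic on $[0,z_*)$. On this interval $w_T$ has the sign of $z-1$. As $z\uparrow z_*$, one has $w_T\to\infty$ and $A_T\asymp w_T^r$.*

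## 3 Limits of the hidden Markov approach

We consider first the effect of free emissions, then that of a finite state space.

### 3.1 Identified set

**Theorem 1.** *Let $\theta,\theta'\in\Theta$ and $\Delta>0$. The counts generated under $\theta$ have a representation with transition matrix $P'(\Delta)$ if and only if*
$$\mu'-\lambda'=\mu-\lambda,\qquad \frac{\nu'}{\lambda'}=\frac\nu\lambda,\qquad \frac{\lambda'}{\mu'}\ge\Big(\frac\lambda\mu\Big)^2. \tag{3}$$
*If (3) holds and $R^2<R'\le R$, the emissions can be chosen with the same support as the true ones: $\psi_{i,j}(y)>0$ exactly when $y\ge i-j$.*

The inequality in (3) is equivalent to $\lambda'\ge\lambda^2/(\lambda+\mu)$. The statement on supports matters because Baum–Welch iterations preserve zeros. Applied to any of these representations, the inversion formula of [1] returns $\theta'$.

**Corollary 2.** *(i) In the class of HMMs with a positive recurrent LBDI hidden chain and unknown emissions, none of the three rates has a consistent estimator. This remains true if the support of the emissions is imposed.*

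*(ii) Start the untruncated Baum–Welch algorithm from any stationary representation in Theorem 1, with $n$ counts generated under $\theta$. Each transition and emission probability returned by one iteration converges in probability to its starting value as $n\to\infty$.*

The original three-parameter model is identifiable: Theorem 1 gives $\gamma$ and $r$, and the mean count $r\beta\Delta$ then gives $R$. Freeing the emissions loses exactly one parameter. Constraining the transition matrix to be of LBDI type does not recover it.

### 3.2 Number of hidden states

For $\varepsilon\in(0,1)$, let $N_\varepsilon(n)$ be the least number of states of an HMM whose first $n$ outputs are within total variation distance $\varepsilon$ of $(Y_1,\dots,Y_n)$. The HMM is otherwise arbitrary, and may depend on $\theta$, $\Delta$ and $n$. The elliptic nome of modulus $R$ is
$$q=\exp\Big(-\pi\frac{K(\sqrt{1-R^2})}{K(R)}\Big),\qquad K(k)=\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-k^2\sin^2\phi}}.$$

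**Theorem 3.** *For all $\theta\in\Theta$, $\Delta>0$ and $\varepsilon\in(0,1)$,*
$$\frac1{\log(1/q)}\le\liminf_{n\to\infty}\frac{N_\varepsilon(n)}{\log n}\le\limsup_{n\to\infty}\frac{N_\varepsilon(n)}{\log n}\le\frac1{2\log(1/R)}.$$

The upper bound comes from truncating the chain with reproduction number $R^2$. The same argument applied to the infected counts gives twice as many states. Since $R^2/16<q<R^2$ [13, Chapter II], the ratio of the two bounds tends to $1$ as $R\to0$, whatever $\nu$ and $\Delta$.

For every $R$, the lower bound is the best one that does not depend on $\Delta$.

**Theorem 4.** *For all $\theta\in\Theta$ and $\varepsilon\in(0,1)$,*
$$\lim_{\Delta\to\infty}\ \limsup_{n\to\infty}\frac{N_\varepsilon(n)}{\log n}=\frac1{\log(1/q)}.$$

As $R\to1$, this constant is equivalent to $\pi^{-2}\log\frac1{1-R}$, whereas the truncation bounds grow like $1/(1-R)$.

## 4 Proofs

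The letters $c$ and $C$ denote positive constants that do not depend on the sample size $n$ or on the number of states $N$.

### 4.1 Proof of Lemma 1

Here $\mu'=\gamma/(1-st)$ and $\lambda'=st\mu'$. For $w\in[-R,0]$, put
$$u=\frac{1+w/s}{1+tw}\in[0,1],\qquad e_w(x)=(1+tw)^{-r}u^x.$$
Then $e_0=1$, $\pi'(e_w)=1$ and $\partial_w\log e_w=\frac{x}{s+w}-\frac{t(x+r)}{1+tw}$.

For $z\in[0,1]$, let $\mathcal L_z$ be the generator of $X'$ with a weight $z$ attached to each record. One has
$$\frac{\mathcal L_1e_w}{e_w}=\lambda'(x+r)(u-1)+\mu'x(u^{-1}-1)=-\gamma w\,\partial_w\log e_w.$$
Using $(1-st)(1+w)=(1-t)(s+w)+(1-s)(1+tw)$, one also gets
$$\begin{aligned}\frac{(\mathcal L_z-\mathcal L_1)e_w}{e_w}&=\frac{\beta(z-1)}{1-st}\Big[(1-t)^2su(x+r)+\frac{(1-s)^2x}{su}+(1-s)(1-t)(2x+r)\Big]\\&=\beta(z-1)\big[(1+w)^2\partial_w\log e_w+r(1+w)\big].\end{aligned}$$
After multiplication by $e_w$, these identities extend to $u=0$ by continuity.

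Consider the system
$$\dot w=-\gamma w+\beta(z-1)(1+w)^2,\qquad \dot A=r\beta(z-1)(1+w)A,\qquad A(0)=1. \tag{4}$$
It leaves $[-R,0]$ invariant, since $\dot w\le0$ at $0$ and $\dot w=\gamma Rz\ge0$ at $-R$. So $A(\tau)e_{w(\tau)}$ is a bounded solution of $\partial_\tau f=\mathcal L_zf$. As $X'$ does not explode, the Feynman–Kac formula gives
$$\mathbb E_x\big[z^{\#\{\text{records in }(0,\tau]\}}\,e_{w(0)}(X'_\tau)\big]=A(\tau)\,e_{w(\tau)}(x). \tag{5}$$

Apply (5) backwards over successive intervals, starting from $e_0=1$, and integrate against $\pi'$. The resulting joint generating function depends only on (4), which does not involve $(s,t)$. The choice $(R,1)$ is the original model. ∎

### 4.2 Proof of Lemma 2

The branching property gives
$$A_T=(1+w_T)^r\exp\Big(\nu\int_0^T(F_\tau-1)\,d\tau\Big),\qquad 1+w_T=\frac{1-R}{1-RF_T}. \tag{6}$$

(i) The generating function of the total progeny solves $z-1=(F-1)(1-RF)$, and equals $F_\infty(z)=\frac{1+R}{2R}(1-\sqrt{1-z/z_c})$. Hence $F_T(z_c)\le\frac{1+R}{2R}<\frac1R$, and $A_T(z_c)$ is finite.

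For $|z|<z_c$, one has $|F_T(z)|<\frac{1+R}{2R}$. So $F_T(z)$ is closer to $1$ than to $1/R$, which means $|w_T|<1$. By (6), $A_T\ne0$. Finally, $F_T\to F_\infty$ locally uniformly by dominated convergence, and the equation for $F_\infty$ reads $Z(w_\infty)=z$.

(ii) By analytic continuation, we may take $z,z'\in[0,1]$. Formula (5) at $(s,t)=(R,1)$ shows that $(w_T,A_T)$ is the solution of (4) started from $w(0)=0$.

Now take $(s,t)=(R,R)$. All jumps are recorded, so the process is reversible together with its records. The left side of (2) is therefore
$$A_T(z)A_T(z')\,\pi'(e_we_{w'}),\qquad w=w_T(z),\quad w'=e^{-\gamma\tau}w_T(z').$$
The identity $(1+Rw)(1+Rw')-(R+w)(R+w')=(1-R^2)(1-ww')$ gives $\pi'(e_we_{w'})=(1-ww')^{-r}$.

(iii) The function $F_T$ solves the Riccati equation $\partial_TF=\lambda F^2-(\lambda+\mu)F+\mu z$, so it is a ratio of entire functions of $z$. By Pringsheim's theorem, its radius of convergence is either infinite or a pole. Thus $F_T$ increases continuously to $+\infty$ on the positive axis. Define $z_*$ by $F_T(z_*)=1/R$. On $[1,z_*]$ one has $1\le F_\tau\le1/R$ for $\tau\le T$, and (6) gives the claims. ∎

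### 4.3 Proof of Theorem 1

If (3) holds, apply Lemma 1 with $s=t=\sqrt{R'}$. If $R^2<R'\le R$, take instead $s=R$ and $t=R'/R$. Then every downward jump is recorded, and with positive probability nothing else is. This gives the stated support.

Conversely, consider a representation $(S_k,Y_k)$ with transition matrix $P'(\Delta)$. The output is stationary and the law of $S_k$ tends to $\pi'$. We may therefore assume that the HMM is stationary and indexed by $\mathbb Z$.

In this proof, $h=\sqrt{R'}$ and the $\varphi_j$ are the polynomials (1) for $\theta'$. Fix $T=\ell\Delta$ with $\ell\in\mathbb N^*$, and drop the index $T$. Put $V^+=Y_1+\dots+Y_\ell$ and $V^-=Y_{1-\ell}+\dots+Y_0$. For $z\in[0,z_*)$, define
$$\mathbb E_z^\pm[\,\cdot\,]=\frac{\mathbb E[z^{V^\pm}\,\cdot\,]}{A(z)},\qquad a_j^\pm(z)=\mathbb E_z^\pm\varphi_j(S_0).$$
By Hölder's inequality, the $a_j^\pm$ are analytic on $[0,z_*)$, and $S_0$ has an exponential moment under $\mathbb E_z^\pm$.

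*Step 1. Matching the spectra.* Take $\tau=k\Delta$ in (2) and expand the left side in the basis $(\varphi_j)$. For $z,z'\in[0,1]$ and all $k\ge0$,
$$\sum_j\frac{j!}{(r')_j}a_j^-(z)a_j^+(z')e^{-jk\gamma'\Delta}=\sum_l\frac{(r)_l}{l!}w(z)^lw(z')^le^{-lk\gamma\Delta}.$$
Both sides are moment sequences of finite signed measures on $[0,1]$, so their atoms coincide. Hence $\gamma=d\gamma'$ for an integer $d\ge1$, and $a_j^-(z)a_j^+(z')=0$ unless $d$ divides $j$. Separating the variables and continuing analytically, we get on $[0,z_*)$
$$a_{dl}^\pm=\alpha_l^\pm w^l,\qquad \alpha_l^+\alpha_l^-=\frac{(r')_{dl}\,(r)_l}{(dl)!\,l!}, \tag{7}$$
for some constants $\alpha_l^\pm$.

*Step 2. One has $\gamma'=\gamma$.* Suppose $d\ge2$. Then one of $a_1^\pm$ vanishes identically, say $a_1^+$, so $\mathbb E_z^+S_0$ is constant. Let $z\uparrow z_*$, so that $w\to\infty$. By (7), $\mathbb E_z^+S_0^d\ge cw$ and $\mathbb E_z^+S_0^{2d}\le Cw^2$. Hölder's inequality yields
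$$cw\le(\mathbb E_z^+S_0)^{\frac d{2d-1}}\,(\mathbb E_z^+S_0^{2d})^{\frac{d-1}{2d-1}}\le Cw^{\frac{2d-2}{2d-1}},$$
a contradiction. So $d=1$.

*Step 3. A product of gamma variables.* We use a device from the theory of Lancaster expansions [14]. By (7) and induction on $j$, the $j$-th moment of $(h^{-1}-h)S_0/w$ under $\mathbb E_z^\pm$ tends to $j!\alpha_j^\pm$ as $z\uparrow z_*$. Subsequential limits give variables $\xi_\pm\ge0$ with these moments. Taking them independent,
$$\mathbb E(\xi_+\xi_-)^j=(r)_j(r')_j.$$
These moments satisfy Carleman's condition on the half-line, $\sum_j((r)_j(r')_j)^{-1/(2j)}=\infty$. So $\xi_+\xi_-$ is distributed as a product of independent gamma variables of shapes $r$ and $r'$.

*Step 4. One has $r'=r$.* Since $|\alpha_j^\pm w(0)^j|\le\|\varphi_j\|/A(0)$, the $\alpha_j^\pm$ grow at most geometrically. Fix $z\in(1,z_*)$. For small $|v|$, (1) and (7) give
$$\mathbb E_z^\pm\big[(1+v/h)^{S_0}(1+hv)^{-S_0-r'}\big]=\mathbb E\,e^{vw(z)\xi_\pm}.$$
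Both sides are analytic in $v$ on $(-h,0)$ and continuous at $-h$. At $v=-h$ the bracket equals $\mathbf 1_{\{S_0=0\}}/\pi_0'$. Hence
$$\mathbb E[z^{V^\pm}\mid S_0=0]=A(z)\,\mathbb E\,e^{-hw(z)\xi_\pm}. \tag{8}$$

The left side is at least $1$. It is also bounded as $z\uparrow z_*$. Indeed, the Markov property and the analytic continuation of (2) give
$$\mathbb E\big[2^{-V^\mp};S_0=0\big]\;\mathbb E[z^{V^\pm}\mid S_0=0]\le A(\tfrac12)A(z)\big(1+|w(\tfrac12)|\,w(z)\big)^{-r},$$
which is bounded by Lemma 2(iii).

So (8) gives $\mathbb E\,e^{-x\xi_\pm}\asymp x^{-r}$ as $x\to\infty$. Integrating against $x^{p-1}dx$ shows that $\mathbb E\,\xi_\pm^{-p}\asymp(r-p)^{-1}$ as $p\uparrow r$. Thus $\mathbb E(\xi_+\xi_-)^{-p}\asymp(r-p)^{-2}$. By Step 3, this moment is eventually infinite if $r'<r$, and is of order $(r-p)^{-1}$ if $r'>r$. Hence $r'=r$.

*Step 5. One has $R'\ge R^2$.* We have $\alpha_1^\pm=\mathbb E\,\xi_\pm\ge0$ and $\alpha_1^+\alpha_1^-=r^2$. Since $\varphi_1\ge-hr$, equation (7) at $z=0$ gives $\alpha_1^\pm|w_T(0)|\le hr$. Multiplying the two inequalities yields $w_T(0)^2\le R'$. Let $\ell\to\infty$ and use Lemma 2(i). ∎

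### 4.4 Proof of Corollary 2

All three rates vary along the part $R^2<R'\le R$ of the set (3), while the law of the data and the support of the emissions do not. This proves (i).

For (ii), each update is a ratio of conditional expectations, given the data, of empirical frequencies of the pair process $(S_k,Y_k)$. Under the starting model, these frequencies converge in $L^1$ to their stationary values by the ergodic theorem. So do their conditional expectations. These are functions of the data alone, and the data have the same law under the starting model and under $\theta$. ∎

### 4.5 Proof of Theorem 3

For the upper bound, take $s=t=R$ in Lemma 1. At time $0$ and at the end of each period, replace the state $j$ by $\min(j,N-1)$. By coupling, the total variation error is at most $(n+1)\pi'([N,\infty))=nR^{2N+o(N)}$. It tends to $0$ if $N\ge(1+\eta)\log n/(2\log(1/R))$ with $\eta>0$.

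The lower bound uses Blaschke products and conformal moduli, as in the theory of $n$-widths [15]. By the formula for the Grötzsch ring [13, Chapter II], there is a conformal map $\zeta$ from $\mathbb D\setminus[-R,0]$ onto $\{q^{1/2}<|\zeta|<1\}$ that preserves the unit circle. For $q^{1/2}<\rho<1$, put
$$D_\rho=[-R,0]\cup\{w:|\zeta(w)|\le\rho\},\qquad \kappa=\sqrt{z_c}.$$

**Lemma 3.** *(i) $Z$ maps $D_{q^{1/4}}$ onto $\{|z|\le\kappa\}$.*

*(ii) Every Blaschke product $B$ of degree $N$ with zeros in $D_\rho$ satisfies $\max_{D_\rho}|B|\ge\rho^N$.*

*(iii) There are Blaschke products of degree $N$, with distinct zeros in $[-R,0]$, such that $\max_{D_\rho}|B|\le\rho^{N+o(N)}$.*

*Proof.* (i) The function $Z$ maps $\mathbb D\setminus[-R,0]$ onto the plane slit along $[0,1]$ and $[z_c,\infty)$. The reflection $z\mapsto z_c/\bar z$ exchanges the slits. The sum of the harmonic function $\log|\zeta\circ Z^{-1}|$ and its reflection equals $\frac12\log q$ on both slits, hence everywhere. So $|\zeta\circ Z^{-1}|=q^{1/4}$ on the fixed circle $|z|=\kappa$.

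(ii) Outside $D_\rho$, the function $\log|B|$ is harmonic, vanishes on the unit circle and has flux $2\pi N$. In the coordinate $\zeta$, its mean on the circle of radius $x\in(\rho,1)$ is therefore $N\log x$. Let $x\downarrow\rho$.

(iii) The Green equilibrium measure $\sigma$ of $[-R,0]$ in $\mathbb D$ is a probability measure with $\int\log|\frac{w-v}{1-vw}|\,\sigma(dv)=\log|\zeta(w)|$ off the segment [16, Section II.5]. Choose distinct zeros whose empirical measure tends to $\sigma$. Then $N^{-1}\log|B|\to\log\rho$ uniformly on $\partial D_\rho$, and the maximum principle concludes. ∎

Fix $\rho\in(q^{1/2},q^{1/4})$ and $\eta\in(0,1)$, and set
$$N=\Big\lfloor\frac{(1-\eta)\log n}{4\log(1/\rho)}\Big\rfloor.$$
We build one test that separates the true law from all HMMs with at most $N$ states.

*Step 1. A matrix far from rank $N$.* By Lemma 3(i), Lemma 2(i) and Rouché's theorem, there are $\kappa_0<\kappa$ and $T=\ell\Delta$ such that $D_\rho\subset w_T(\{|z|<\kappa_0\})$. Let $U,V$ be the total counts in two adjacent blocks of length $T$. Define on $\ell^2(\mathbb N)$
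$$J_{y,y'}=\kappa^{y+y'}\,\mathbb P(U=y,V=y').$$
Since $A_{2T}(\kappa^2)<\infty$, one has $J_{y,y'}\le C\kappa^{-y-y'}$. In the representation $(R,R)$, the variables $U$ and $V$ are i.i.d. given the state between the blocks. So $J$ is positive semidefinite.

Choose $w_0,\dots,w_N\in D_\rho$ maximizing $\prod_{j<k}|\frac{w_j-w_k}{1-\bar w_kw_j}|$. Let $B_j(w)=\sum_lB_{j,l}w^l$ be the Blaschke product with zeros $w_k$, $k\ne j$. Maximality and Lemma 3(ii) give $|B_j(w_j)|\ge\rho^N$.

On the unit circle $|B_j'|\le CN$, and also $l!/(r)_l\le C(1+l^2)$. Parseval's identity then gives $\sum_l|B_{j,l}|^2\,l!/(r)_l\le CN^2$. For $v\in\mathbb C^{N+1}$, one has $v_jB_j(w_j)=\sum_lB_{j,l}\sum_kv_kw_k^l$. By the Cauchy–Schwarz inequality,
$$\rho^{2N}|v_j|^2\le CN^2\sum_l\frac{(r)_l}{l!}\Big|\sum_kv_kw_k^l\Big|^2=CN^2\sum_{i,k}\bar v_iv_k(1-\bar w_iw_k)^{-r}.$$

Pick $|z_k|<\kappa_0$ with $w_T(z_k)=w_k$, and put $f(y)=\sum_kv_k(z_k/\kappa)^y/A_T(z_k)$. By (2), the last double sum equals $\langle f,Jf\rangle$. Also $\|f\|^2\le CN\|v\|^2$. So $v\mapsto f$ is injective, and the $(N+1)$-th largest eigenvalue of $J$ is at least $cN^{-4}\rho^{2N}$.

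*Step 2. Restriction to small counts.* Let $L=\lfloor\log n/(4\log\kappa)\rfloor$, and let $J^L$ be the restriction of $J$ to indices at most $L$. Write $J$ as the Gram matrix of vectors $u_y$. Its nonzero eigenvalues are those of $\sum_yu_yu_y^*$. Removing the terms $y>L$ changes this operator by at most $\sum_{y>L}J_{y,y}\le Cn^{-1/2}$ in norm. Since $\rho^{2N}\ge n^{-(1-\eta)/2}$, for large $n$
$$\|J^L-\tilde J\|\ge n^{-1/2+\eta/3}\quad\text{for every matrix }\tilde J\text{ of rank at most }N. \tag{9}$$

*Step 3. The test.* Cut the sample into $n'=\lfloor n/(2\ell)\rfloor$ consecutive pairs of blocks, with totals $(U_i,V_i)$. Let $n_{y,y'}$ count the pairs equal to $(y,y')$, and put $\hat J_{y,y'}=\kappa^{y+y'}n_{y,y'}/n'$. Define the event
$$\mathcal A=\big\{|\hat J_{y,y'}-J_{y,y'}|\le n^{-1/2}\log^2n\ \text{ for all }y,y'\le L\big\}.$$
Under the true law, the decay of correlations gives $\operatorname{Var}\hat J_{y,y'}\le C\kappa^{y+y'}J_{y,y'}/n\le C/n$. There are $O(\log^2n)$ entries, so $\mathbb P(\mathcal A)\to1$ by Chebyshev's inequality.

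Now let the data come from any HMM $\mathbb Q$ with at most $N$ states. Let $\Sigma_i$ be the hidden state between the two blocks of pair $i$. Let $\mathbb Q_x(y')$ be the probability of a block total $y'$ from state $x$. The matrix
$$\tilde n_{y,y'}=\sum_i\mathbf 1_{\{U_i=y\}}\,\mathbb Q_{\Sigma_i}(y')$$
has rank at most $N$, and it is the compensator of $n_{y,y'}$.

For $y,y'\le L$, put $\vartheta=\frac12\kappa^{y+y'}n^{-1/2}\le\frac12$. Since $e^{\pm\vartheta}-1\le\pm\vartheta+\vartheta^2$, successive conditioning gives
$$\mathbb E_{\mathbb Q}\exp\big(\pm\vartheta(n_{y,y'}-\tilde n_{y,y'})-\vartheta^2\tilde n_{y,y'}\big)\le1.$$
Apply Markov's inequality and use $\vartheta\le\frac12$. Outside an event of probability at most $2(L+1)^2/n$, all entries satisfy
$$|n_{y,y'}-\tilde n_{y,y'}|\le2\vartheta\,n_{y,y'}+2\vartheta^{-1}\log n.$$

Suppose that these inequalities and $\mathcal A$ both hold. Then $\kappa^{y+y'}\hat J_{y,y'}\le C\log^2n$. So each entry of $\tilde J=(\kappa^{y+y'}\tilde n_{y,y'}/n')$ is within $Cn^{-1/2}\log^2n$ of that of $\hat J$. It follows that $\|J^L-\tilde J\|\le Cn^{-1/2}\log^3n$, which contradicts (9).

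Hence $\mathbb Q(\mathcal A)\to0$ uniformly in $\mathbb Q$, and $N_\varepsilon(n)>N$ for large $n$. Let $\eta\downarrow0$ and $\rho\uparrow q^{1/4}$. ∎

### 4.6 Proof of Theorem 4

By Theorem 3, only the upper bound is needed. Fix $\rho\in(q^{1/4},1)$. We discretize the Cox representation of [4] by a quadrature rule.

*Step 1. A representation on $(0,\infty)$.* Put $m(dx)=x^{r-1}dx/\Gamma(r)$, $G(dx)=e^{-x}m(dx)$ and $\delta=\gamma\Delta$. Define
$$\omega(z)=\sqrt{\frac{z_c-z}{z_c-1}},\qquad a=\frac\omega2\coth\frac{\omega\delta}2,\qquad b=\frac{\omega}{2\sinh(\omega\delta/2)},\qquad I(x)=\sum_j\frac{x^j}{j!\,(r)_j},$$
$$k_z(x,x')=e^{r\delta/2}\,b^r\,e^{-(a-1/2)(x+x')}\,I(b^2xx')=\sum_yk^{(y)}(x,x')z^y.$$
This is a form of the Bessel bridge formula of [17]. We check directly what we need.

With $z_j=z_c+(z_c-1)(2\pi j/\delta)^2$, the classical expansions of $\sinh$ and $\coth$ give
$$b(z)=b(0)\prod_{j\ge1}\Big(1-\frac z{z_j}\Big)^{-1},\qquad a(0)-a(z)=\frac2\delta\sum_{j\ge1}\frac{(z_j-z_c)z}{z_j(z_j-z)}. \tag{10}$$
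Hence $k^{(y)}\ge0$. For $z\in[0,1]$ and $\alpha>0$, termwise integration gives
$$\int k_z(x,x')e^{(1/2-\alpha)x'}G(dx')=\Big(\frac{e^{\delta/2}b}{a+\alpha}\Big)^re^{(1/2-\alpha_1)x},\qquad \alpha_1=a-\frac{b^2}{a+\alpha}.$$

In the variable $\alpha=\frac{1-w}{2(1+w)}$, system (4) reads
$$\dot\alpha=\gamma(\omega^2/4-\alpha^2),\qquad \tfrac{d}{d\tau}\log\big(A(1+w)^{-r}\big)=r\gamma(\tfrac12-\alpha).$$
Started from $\alpha$, its solution equals $\alpha_1$ at time $\Delta$, and $\exp(\gamma\int_0^\Delta\alpha(\tau)d\tau)=(a+\alpha)/b$. So the kernel
$$M(x;y,dx')=k^{(y)}(x,x')\,G(dx')$$
satisfies (5) at time $\Delta$, with $e_w(x)=(1+w)^{-r}e^{xw/(1+w)}$. Taking $z=1$ and $w=0$ shows that $M$ is Markov. By symmetry, $G$ is invariant. Since $G(e_w)=1$, the argument of Section 4.1 shows that $M$, started from $G$, outputs the true counts.

*Step 2. Quadrature.* The argument follows the theory of exponential sums [18]. Let $\Omega=\omega(\{|z|\le\kappa\})$. This set is convex, because $\sqrt{1-z}$ is a convex univalent function on $\mathbb D$. By Lemma 3(i), it is the image of $D_{q^{1/4}}$ under $\omega(Z(w))=\frac{1-w}{1+w}$. Choose $d\in(0,1/8]$ such that the closed $3d$-neighborhood of $\Omega$ lies in the image of $D_\rho$.

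Lemma 3(iii) gives distinct $\sigma_1,\dots,\sigma_{2N-1}\ge1$ such that, on this neighborhood,
$$\prod_{j\ge1}\Big|\frac{\sigma-\sigma_j}{\sigma+\sigma_j}\Big|\le\rho^{2N+o(N)}.$$
Put $\sigma_0=0$. The $2N$ functions $e^{-(d+\sigma_j)x}$ form a Chebyshev system on $[0,N^2]$. For such a system, every finite positive measure with infinite support has the same integrals as some positive measure with $N$ atoms [19, Chapter II]. Let $\hat m$ be this measure for the restriction of $m$ to $[0,N^2]$.

The function $\sigma\mapsto\int_{[0,N^2]}e^{-(d+\sigma)x}(\hat m-m)(dx)$ is bounded by $2d^{-r}$ on the right half-plane and vanishes at the $\sigma_j$. It is therefore bounded by $2d^{-r}$ times the product above. The tail of $m$ contributes $O(e^{-cN^2})$. With $\epsilon_N=\rho^{2N+o(N)}$, Cauchy's estimate on discs of radius $d$ gives
$$\Big|\int x^je^{-ux}(\hat m-m)(dx)\Big|\le\epsilon_N\,j!\,d^{-j}\qquad\text{for }j\ge0,\ \operatorname{dist}(u,\Omega)\le d. \tag{11}$$
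Put $\hat G(dx)=e^{-x}\hat m(dx)$ and $W(x)=e^{x/8}$. Then $\int W^7d\hat G\le d^{-r}$.

*Step 3. Discretizing one state.* As $\Delta\to\infty$, one has $z_1\to z_c$, while $a\to\omega/2$ and $b\to0$ locally uniformly on $\{|z|<z_c\}$. Since $\Omega$ is convex, there is $\kappa_1\in(\kappa,z_c)$ such that, for all large $\Delta$,
$$z_1<\kappa_1^2,\qquad |b(z)|\le d/2,\qquad \operatorname{dist}\big(a(z)+a(z'),\Omega\big)\le d\qquad(|z|,|z'|\le\kappa_1).$$
Fix such a $\Delta$. For $x_-,x_+>0$, put
$$p(y,y')=\int k^{(y)}(x_-,x)\,k^{(y')}(x,x_+)\,G(dx),$$
and define $\hat p$ in the same way with $\hat G$. We claim that, with $C$ independent of $x_\pm$,
$$\sum_{y,y'}\frac{(\hat p-p)^2}{p}\le C\epsilon_N^2\,W(x_-)^2W(x_+)^2. \tag{12}$$

Identify arrays with their generating functions, and let $p_0=k_z(x_-,0)\,k_{z'}(0,x_+)$. Then $\hat p-p=p_0*\Psi$, where
$$\Psi(z,z')=\int e^{-(a(z)+a(z'))x}\,I(b(z)^2xx_-)\,I(b(z')^2xx_+)\,(\hat m-m)(dx).$$
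Expand both series, and use (11) and $(j+l)!\le2^{j+l}j!\,l!$. For $|z|,|z'|\le\kappa_1$,
$$|\Psi|\le\epsilon_N\sum_{j,l}\frac{(x_-/16)^j(x_+/16)^l}{(r)_j(r)_l}\le C\epsilon_NW(x_-)W(x_+).$$

By (10), $k^{(y)}(x_-,x)\ge k^{(y)}(x_-,0)e^{-(a(0)-1/2)x}$. So $p\ge(2a(0))^{-r}p_0$ entrywise. Again by (10), $p_0=p_1*p_2$, where $p_2=(1-z/z_1)^{-r}(1-z'/z_1)^{-r}$ and $p_1\ge0$. The total mass of $p_1$ is at most $C$, because $a(1)\ge1/2$. The Cauchy–Schwarz inequality in the convolution by $p_1$ gives
$$\sum\frac{(p_1*p_2*\Psi)^2}{p_1*p_2}\le C\sum\frac{(p_2*\Psi)^2}{p_2}.$$
Finally, Cauchy's estimate and the binomial series give
$$|p_2*\Psi|(y,y')\le C\epsilon_NW(x_-)W(x_+)\,\kappa_1^{-y-y'},\qquad p_2(y,y')\ge\frac{c\,z_1^{-y-y'}}{(1+y)(1+y')}.$$
The sum converges because $z_1<\kappa_1^2$. This proves (12).

*Step 4. The finite model.* Let $\tilde M$ be the kernel $M$ with $\hat G$ in place of $G$. Let $\chi(x)$ be its total mass, and put $\hat M=\tilde M/\chi$. On the $N$ atoms of $\hat G$, the kernel $\hat M$ defines an HMM. By symmetry of $k_1$, its invariant law is $\hat\pi\propto\chi\hat G$.

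For two kernels, let $M_1M_2$ be the kernel giving the two outputs and the final state, with the middle state integrated out. Let $H$ be the $L^2$ distance between square roots of densities of finite measures. It does not increase under marginalization. From any starting point $x$, (12) gives
$$H(MM,\tilde MM)+H(M\tilde M,\tilde M\tilde M)\le C\epsilon_NW(x).$$
Comparing total masses in the first term, we get $H(\hat M,\tilde M)=|1-\sqrt{\chi(x)}|\le C\epsilon_NW(x)$.

Since $I(u^2)\le Ce^{3u}$ for $u\ge0$, one has $k_1(x,x')\le CW(x)W(x')$. So $H(M_1\hat M,M_1\tilde M)\le C\epsilon_NW(x)$ for $M_1\in\{M,\tilde M\}$. Apply the triangle inequality along $MM,\tilde MM,\hat MM$, and along $M\hat M,M\tilde M,\tilde M\tilde M,\tilde M\hat M,\hat M\hat M$. This gives
$$H(MM,\hat MM)+H(M\hat M,\hat M\hat M)\le C\epsilon_NW(x). \tag{13}$$

One step of $\tilde M$ sends the state law $G$ exactly to $\hat G$. Hence the state law $G_1$ after one step of $\hat M$ from $G$ satisfies $H(G_1,\hat G)\le C\epsilon_N$. Also $H(\hat G,\chi\hat G)\le C\epsilon_N$. Thus the mass of $\chi\hat G$ tends to $1$, $H(G_1,\hat\pi)\to0$, and $\hat\pi(W^2)\le C$.

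*Step 5. Adding up the errors.* We use a standard fact on Hellinger processes [20, Chapter V]. Let two chains have the same initial law, and let $H_k$ be the distance between their kernels at the state before step $k$. If $\sum_k\mathbb EH_k^2\to0$ under the first chain, their laws merge in total variation.

To see this, let $\Lambda_k$ be the likelihood ratio. Stop just before $\sum H_k^2$ exceeds a small $\eta$. Up to then, $\sqrt{\Lambda_k}/\prod_{j\le k}(1-H_j^2/2)$ is a martingale with mean $1$, and $\mathbb E\Lambda_k\le1$. So the Hellinger affinity of the two laws is at least $1-\eta/2-\mathbb P(\text{early stop})^{1/2}$, which proves the fact.

Suppose now that $n\epsilon_N^2\to0$. By (13), the stationary chain with kernels $M,M,\dots$ merges with the chain $\hat M,M,\hat M,M,\dots$ started from $G$. Seen from time $1$, the latter has kernels $M,\hat M,\dots$ and initial law $G_1$, which may be replaced by $\hat\pi$. By (13) again, it merges with the stationary chain $\hat M,\hat M,\dots$. In both comparisons we take expectations under the stationary chain, so the sums are $O(n\epsilon_N^2)$.

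Hence $(Y_2,\dots,Y_{n+1})$ is within $o(1)$ of the output of the finite HMM. The condition $n\epsilon_N^2\to0$ holds for $N\ge(1+\eta)\log n/(4\log(1/\rho))$, for any $\eta>0$. So $\limsup_nN_\varepsilon(n)/\log n\le1/(4\log(1/\rho))$ for all large $\Delta$. Let $\rho\downarrow q^{1/4}$. ∎

## 5 Numerical illustration

Take as true the daily rates reported in [1] for typhoid fever in Mayotte. By Theorem 1, each row below is the hidden chain of an HMM with the same likelihood on every data set.

| Hidden chain | $R'$ | $\lambda'$ | $\mu'$ | $\nu'$ |
|---|---|---|---|---|
| Endpoint of the identified set | 0.167 | 0.0157 | 0.0937 | 0.0049 |
| Same emission support as the truth | 0.250 | 0.0260 | 0.1040 | 0.0082 |
| Values of [1] | 0.409 | 0.0540 | 0.1320 | 0.0170 |
| Close to critical | 0.900 | 0.7020 | 0.7800 | 0.2210 |

For these rates $q\approx0.0114$. The two constants of Theorem 3 are $0.22$ and $0.56$, against $1.12$ for the coupling bound on the infected counts. These constants are asymptotic and do not prescribe a truncation level for a given sample.

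## 6 Conclusion

With free emissions and a positive recurrent LBDI hidden chain, the counts determine $\mu-\lambda$ and $\nu/\lambda$, and confine the hidden reproduction number only to $[R^2,1)$. Recovering all three rates from the likelihood therefore requires constraints on the emissions beyond their support. No choice of finite HMM avoids a logarithmic number of states, and $1/\log(1/q)$ is the optimal constant over all reporting periods.

Two questions remain open. We have not found the exact constant for a fixed period $\Delta$. Nor have we determined the limit of the Baum–Welch iterations from the particular initial models used in [1].
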